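\documentclass[preprint,number]{elsarticle}

\usepackage{amsthm,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{frontmatter}
\title{Relaxing cycle completability: an exact treewidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A graph is cycle completable exactly when its $K_4$-free induced subgraphs have treewidth at most $2$. In a $k$-quasichordal graph, the $K_{k+2}$-free induced subgraphs have treewidth at most $k$. We determine how far these bounds can be raised before the clique number ceases to control the treewidth. For every fixed $k\geq 2$, a bound of $3k-3$ still forces the treewidth to be at most a function of the clique number, whereas a bound of $3k-2$ admits $K_{k+3}$-free graphs of arbitrarily large treewidth.
\end{abstract}
\end{frontmatter}

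\section{Introduction}\label{Introduction}

The \emph{cycle completable} graphs are the clique-sums of cliques and series-parallel graphs. They are also the graphs in which every induced subgraph has treewidth at most $2$ or contains $K_4$ \cite{BJL,JM}. Chudnovsky and McInnis \cite{CM}, who call the latter condition (2), gave a short proof of this equivalence. They also introduced the \emph{$k$-quasichordal} graphs, the clique-sums of cliques and graphs of treewidth at most $k$. We study a two-parameter version of their condition.
\begin{enumerate}
\item[$(2_{k,w})$] Every induced subgraph of $G$ has treewidth at most $w$ or contains $K_{k+2}$.
\end{enumerate}

Every $k$-quasichordal graph satisfies $(2_{k,k})$. By the equivalence above, a graph that satisfies $(2_{2,2})$ can have large treewidth only by containing a large clique. A structure theorem of that kind is possible for $(2_{k,w})$ only if this consequence survives. We find the exact point at which it fails.

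\begin{thm}\label{main}
Let $k\geq 2$.
\begin{enumerate}
\item[(i)] For every $c$, the $K_c$-free graphs satisfying $(2_{k,3k-3})$ have bounded treewidth.
\item[(ii)] The $K_{k+3}$-free graphs satisfying $(2_{k,3k-2})$ have unbounded treewidth.
\end{enumerate}
\end{thm}

In condition (2), then, ``treewidth at most $2$'' can be weakened to ``at most $3$'' with the treewidth still bounded in terms of the clique number, but not to ``at most $4$.'' The clique size in (ii) is optimal, since $K_{k+2}$-free graphs satisfying $(2_{k,w})$ have treewidth at most $w$.

Hajebi \cite{Haj} conjectured the following statement for $r=4$ and all $w$. Theorem \ref{main} shows that his conjecture is true precisely for $w\leq 4$.

\begin{cor}\label{hajebi}
Let $r\geq 4$ and $w\geq 1$. The statement ``every graph of sufficiently large treewidth has an induced subgraph of treewidth $w$ that is complete or $K_r$-free'' holds if and only if $w\leq 3r-8$.
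\end{cor}

The closest earlier work is that of Chudnovsky and Trotignon \cite{CT}, who disproved the conjecture for large $w$ with a variant of the layered wheels of \cite{ST}. Their Lemma 4.6 gives $K_{k+4}$-free graphs of unbounded treewidth that satisfy $(2_{k,90k+75})$. Alecu, Bonnet, Bureo Villafana and Trotignon \cite{ABBT} obtained $K_{k+3}$-free examples. Both papers estimate treewidth through balanced separators, at the cost of a constant factor. Our graphs for (ii) are layered wheels in the same tradition, and our ``lines of heirs'' adapt the augmenting paths of \cite{CT}. To reach $3k-2$ we attach both ends of an edge to each clique, vary the cliques one vertex at a time, and build the tree decomposition directly.

Part (i) says that no construction of any kind does better. We know of no earlier result of this form for any $w>k\geq 2$. Its proof rests on a version of Menger's theorem. A \emph{relay}, defined in Section \ref{Definitions}, is a family of disjoint paths that can be swept from end to end by advancing along one path at a time.

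\begin{thm}\label{relay}
For all $t,N$ there is an $n$ with the following property. If $G$ has no $K_{t,t}$ subgraph and has $n$ disjoint $A$--$B$ paths, then $G$ has a relay of $N$ $A$--$B$ paths. In particular, any $r$ of these paths induce a subgraph of pathwidth at most $r$.
\end{thm}

Relays are closely related to the singular linkages of \cite{DKW} and the rigid linkages of \cite{Fer}. For graphs of bounded degree, one can even make the paths pairwise anticomplete \cite{GKL,HNST}.

We prove Theorem \ref{relay} in Section \ref{Rerouting}, part (i) of Theorem \ref{main} in Section \ref{Bounding}, and part (ii) in Section \ref{Constructing}. The last of these can be read independently of the other two.

\section{Definitions}\label{Definitions}

Graphs are finite and simple. We use the usual notions of minor, induced minor, tree decomposition, treewidth and pathwidth. Two disjoint vertex sets are \emph{adjacent} if some edge joins them, and \emph{anticomplete} otherwise. An \emph{$A$--$B$ path} is a path, possibly with one vertex, whose first vertex is in $A$ and whose last vertex is in $B$.

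A \emph{relay} in $G$ is a set of disjoint paths, called \emph{strands}, together with an interval $J(v)$ for each vertex $v$ on them, satisfying the following properties:
\begin{enumerate}
\item[(R1)] For each strand $v_1\cdots v_r$ there are numbers $0=a_0<a_1<\dots<a_r=1$ with $J(v_i)=[a_{i-1},a_i]$. We call $a_1,\dots,a_{r-1}$ the \emph{handoffs} of the strand.
\item[(R2)] If $u,v$ lie on strands and are adjacent in $G$, then $J(u)\cap J(v)\neq\emptyset$.
\item[(R3)] No two strands have a common handoff.
\end{enumerate}
Strands are induced paths. Among the vertices of any $r$ strands, at most $r+1$ have intervals containing a given point, which gives the pathwidth bound in Theorem \ref{relay}. Pairwise intersecting intervals have a common point, so
\begin{equation}\label{thin}
\text{a clique contained in $r$ strands has at most $r+1$ vertices.}
\end{equation}

For a strand $P$ and an interval $I$, let $P\langle I\rangle$ be the subpath formed by the vertices $v$ of $P$ with $J(v)\subseteq I$. A set $S$ of strands is \emph{woven in $I$} if the paths $P\langle I\rangle$, for $P\in S$, are nonempty and pairwise adjacent. The \emph{contact graph} $\Gamma(I)$ has the strands as its vertices. Two strands are adjacent in it if some edge $uv$ between them has $J(u)\cap J(v)\cap I\neq\emptyset$. We write $\Gamma(x)$ for $\Gamma(\{x\})$. A set woven in $I$ is a clique of $\Gamma(I)$. For intervals, $I<I'$ means that every point of $I$ is smaller than every point of $I'$.

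An \emph{$r$-wall obstruction} is a subdivision of the $r\times r$ wall or the line graph of such a subdivision. An \emph{$r$-constellation} consists of a stable set of $r$ vertices and $r$ pairwise anticomplete induced paths, with each of the $r$ vertices adjacent to each path. These graphs are $K_4$-free, and their treewidth tends to infinity with $r$. A \emph{strong $n$-block} is a set $B$ of at least $n$ vertices together with $n$ paths between each two of them, where the interiors of all these paths are disjoint from one another and from $B$.

Besides the theorems of Menger, Ramsey and K\H{o}v\'ari--S\'os--Tur\'an, we use two known results.

\begin{thm}[\cite{AACHS}]\label{block}
For all $r,n$, every graph of sufficiently large treewidth has a strong $n$-block or has an induced $K_r$, $K_{r,r}$ or $r$-wall obstruction.
\end{thm}

\begin{thm}[{\cite[Theorem 1.3]{CHS} with \cite[Lemma 3.6]{AAKST}}]\label{constellation}
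For every $r$ there is an $m$ such that every graph with a $K_{m,m}$ induced minor has an induced $r$-wall obstruction or an induced $r$-constellation.
\end{thm}

\section{Rerouting}\label{Rerouting}

We begin with a standard description of a smallest linkage.

\begin{lmm}\label{columns}
If $G$ has $n$ disjoint $A$--$B$ paths, then there are $n$-element vertex sets $V_0,\dots,V_m$, with $m\geq 1$, $V_0\subseteq A$ and $V_m\subseteq B$, such that:
\begin{itemize}
\item for each vertex $v$, the indices $j$ with $v\in V_j$ are consecutive;
\item each edge with both ends in $\bigcup_j V_j$ has both ends in some $V_{j-1}\cup V_j$;
\item $G$ has a perfect matching between $V_{j-1}\setminus V_j$ and $V_j\setminus V_{j-1}$ for each $j$.
\end{itemize}
\end{lmm}

\begin{proof}
Choose the paths so that their union $Y$ has as few vertices as possible. A \emph{cut} consists of one vertex from each path, such that no edge of $G[Y]$ joins a vertex strictly before the cut to a vertex strictly after it. The first vertices form a cut, and so do the last vertices. Cuts are closed under taking the earlier vertex on every path, and under taking the later one. By minimality and Menger's theorem, every vertex of $Y$ belongs to a cut.

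Let $V_0,\dots,V_m$ be a maximal chain of cuts, repeating its member if it has only one. Suppose that some $v$ lies strictly between $V_{j-1}$ and $V_j$ on its path. Take a cut through $v$, then its pathwise maximum with $V_{j-1}$, then the pathwise minimum of that with $V_j$. The result contains $v$ and extends the chain, a contradiction. So each path advances by at most one edge at each step. This gives the first and third properties, and the second follows because every $V_j$ is a cut.
\end{proof}

Consider a bipartite graph with sides $X,Y$, disjoint sets $S_1,\dots,S_N\subseteq X$, and a linear order on their union. Let $S_i'$ consist of the vertices of $Y$ whose first neighbor in this union lies in $S_i$. Given a function $f$, call a family of disjoint sets \emph{ample} if, for every $r\geq 1$, any $r$ of the sets have at least $f(r)$ elements in total. The next lemma preserves ampleness with no loss, so it can be applied any number of times.

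\begin{lmm}\label{ample}
For every $t$ there is an increasing function $f$, with $f(1)=1$, such that the following holds. Suppose that the bipartite graph has no $K_{t,t}$ subgraph and has a matching $\mu:X\to Y$ covering $X$. If $(S_1,\dots,S_N)$ is ample, then $(S_1',\dots,S_N')$ is ample for some order.
\end{lmm}

\begin{proof}
We define $f(N)$ and prove the statement by induction on $N$. Because of $\mu$, every order gives $\sum_i|S_i'|\geq\sum_i|S_i|\geq f(N)$. This settles $N=1$. For $N>1$, put $a=f(N-1)$. It suffices to make $N-1$ of the sets $S_i'$ an ample family and to give the remaining one at least $a$ elements. We need only specify an initial segment of the order, since extending it removes nothing from any $S_i'$.

We require $f(N)\geq N(a+t)$, and likewise at all earlier stages. Number the sets in nondecreasing order of size. Then $|S_q|\geq f(q)/q\geq f(q-1)+t$ for $q\geq2$. For $i<N$ choose $A_i\subseteq S_i$ of size $\min(|S_i|,a+t)$, and let $A$ be their union. The family $(A_1,\dots,A_{N-1})$ is ample.

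If $f(N)$ is large enough, the pigeonhole principle gives $R\subseteq S_N$ of size $2a+t$ such that all vertices of $\mu(R)$ have the same set $Z$ of neighbors in $A$. By Ramsey's theorem and the absence of $K_{t,t}$, we can also arrange that the only edges between $R$ and $\mu(R)$ are those of $\mu$. Note that $|Z|<t$.

\emph{Case 1.} Assume $Z=\emptyset$. Order $A$ by induction and put $R$ next. Then $(S_1',\dots,S_{N-1}')$ is ample and $S_N'\supseteq\mu(R)$.

\emph{Case 2.} Assume $Z\neq\emptyset$. Choose $z\in Z\cap A_g$ with $g$ minimum, and choose $R_0\subseteq R$ of size $a$. We claim that $R_0$ and the sets $A_i\setminus Z$ with $i\neq g$ form an ample family. Take $r$ of these $N-1$ sets. If they include $R_0$, or if all their indices are less than $g$, they have at least $f(r)$ elements. Otherwise their largest index $q$ exceeds $g$. Then $r\leq q-1$ and $|A_q\setminus Z|\geq f(q-1)\geq f(r)$, as claimed.

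Order the union of this family by induction and put $z$ next. No vertex before $z$ has a neighbor in $\mu(R\setminus R_0)$, so $S_g'$ contains this set, which has at least $a$ elements.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{relay}]
We may assume $t\geq2$. Take $n=Nf(N)$ and apply Lemma \ref{columns}. Form a bipartite graph $B_j$ between $V_{j-1}$ and a copy of $V_j$ as follows. Each vertex of $V_{j-1}\cap V_j$ is joined only to its own copy, and the other edges are those of $G$ between $V_{j-1}\setminus V_j$ and $V_j\setminus V_{j-1}$. This graph has a perfect matching and no $K_{t,t}$.

Partition $V_0$ into sets $S_{1,0},\dots,S_{N,0}$ of size $f(N)$. Applying Lemma \ref{ample} to $B_1,\dots,B_m$ in turn gives, for each $j$, an order on $V_{j-1}$ and an ample partition $(S_{1,j},\dots,S_{N,j})$ of $V_j$. Choose $v_{i,m}\in S_{i,m}$. Working backwards, let $v_{i,j-1}\in S_{i,j-1}$ be the first neighbor of $v_{i,j}$ in $B_j$. A vertex that equals $v_{i,j}$ for one $j$ does so for every $j$ such that $V_j$ contains it. Hence, after repetitions are suppressed, the sequences $v_{i,0},\dots,v_{i,m}$ are disjoint $A$--$B$ paths.

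We place the handoffs in $[0,m]$ and rescale afterwards. The paths with $v_{i,j-1}\neq v_{i,j}$ receive distinct handoffs in $(j-1,j)$, in the order of their vertices $v_{i,j-1}$. Only (R2) needs checking. If both ends of an edge lie in some $V_j$, both intervals contain $j$. Otherwise the edge is an edge $v_{i,j-1}v_{l,j}$ of some $B_j$. Then $v_{l,j-1}$, being the first neighbor of $v_{l,j}$, comes no later than $v_{i,j-1}$. Thus $J(v_{l,j})$ begins no later than $J(v_{i,j-1})$ ends, and the two intervals meet.
\end{proof}

\section{Bounding}\label{Bounding}

Fix $k\geq2$. A \emph{necklace} consists of five disjoint cliques $X_i^-\cup X_i^+$, for $i\in\mathbb Z_5$, with $|X_i^-|=|X_i^+|=k$ and $|X_i^-\cap X_i^+|=1$, together with a perfect matching $M_i$ between $X_i^+$ and $X_{i+1}^-$ for each $i$. Our aim is to find a $K_{k+2}$-free induced subgraph with a necklace minor.

\begin{lmm}\label{necklace}
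Every necklace has treewidth at least $3k-2$.
\end{lmm}

\begin{proof}
Take a tree decomposition. By duplicating bags, we may assume that the tree has maximum degree at most three and that the five cliques lie in the bags of distinct leaves $\ell_1,\dots,\ell_5$. Some node $u$ separates these leaves into groups of sizes $2,2,1$. Call $i$ \emph{split} if $\ell_i$ and $\ell_{i+1}$ are in different groups. If $i$ is split, the bag of $u$ contains an end of every edge of $M_i$.

At least three indices are split. The split indices are not exactly three consecutive ones, since the groups would then have sizes $1,1,3$. So we can choose three split indices with only one consecutive pair among them. Their matchings have $3k$ edges, and only one vertex lies on two of these edges. The bag of $u$ therefore has at least $3k-1$ vertices.
\end{proof}

For the rest of this section, fix $c$, let $\mathcal C$ be the class of $K_c$-free graphs satisfying $(2_{k,3k-3})$, and assume for contradiction that $\mathcal C$ has unbounded treewidth. Since $k\geq2$,
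\begin{equation}\label{hyp}
\text{every $K_4$-free induced subgraph of a member of $\mathcal C$ has treewidth $\leq 3k-3$.}
\end{equation}
In particular, such a subgraph has no $K_{3k}$ minor, and hence no $K_{3k,3k}$ minor. By Ramsey's theorem, there is a $t$ such that no member of $\mathcal C$ has a $K_{t,t}$ subgraph. All relays below lie in members of $\mathcal C$, and all constants may depend on $k$ and $c$.

\begin{lmm}\label{start}
For every $n$, some member of $\mathcal C$ has a relay with $n$ strands woven in $[0,1]$.
\end{lmm}

\begin{proof}
Suppose that this fails for some $n$. By \eqref{hyp} and Theorem \ref{constellation}, there is an $m$ such that no member of $\mathcal C$ has a $K_{m,m}$ induced minor. By \eqref{hyp} and Theorem \ref{block}, members of $\mathcal C$ have arbitrarily large strong blocks. Take a sufficiently large one, and in it a stable set $B$ of size $3k$.

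For each pair $x,y\in B$, apply Theorem \ref{relay} to the subgraph induced by the interiors of the block's $x$--$y$ paths. This gives a large relay from the neighbors of $x$ to the neighbors of $y$. No $n$ of its strands are pairwise adjacent, so it contains a large family of pairwise anticomplete strands.

Families belonging to different pairs are vertex-disjoint. By repeated use of the bipartite Ramsey theorem, shrink them to size $m$ so that, between any two families, either all pairs of strands are adjacent or none are. The first alternative would give a $K_{m,m}$ induced minor. So $B$, together with one strand from each family, induces a graph consisting of a stable set and pairwise anticomplete induced paths. This graph is $K_4$-free and has a $K_{3k}$ minor, contrary to \eqref{hyp}.
\end{proof}

We record two facts about contact graphs. First, after deleting at most one strand, $\Gamma(x)$ is isomorphic to an induced subgraph of the host graph. So it has no $K_{c+1}$ or $K_{t+1,t+1}$ subgraph. Second, for a closed interval $I$ and a set $S$ of strands,
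\begin{equation}\label{triangle}
\text{if $\Gamma(I)[S]$ has a $K_{3k}$ minor, then $\Gamma(x)[S]$ has a triangle for some $x\in I$.}
\end{equation}
Indeed, the vertices on $S$ whose intervals meet $I$ induce a graph with a $K_{3k}$ minor. By \eqref{hyp} it contains a $K_4$, which meets at least three strands by \eqref{thin}. Its four intervals and $I$ intersect pairwise, so they share a point $x$.

\begin{lmm}\label{split}
For all $m,q\geq2$ there is an $n$ with the following property. If $I$ is a closed interval and $S$ is a clique of $\Gamma(I)$ of size at least $n$, then some $m$ strands of $S$ are woven in each of $q$ disjoint closed subintervals of $I$.
\end{lmm}

\begin{proof}
We first find two disjoint closed subintervals whose contact graphs have a common clique in $S$ of any prescribed size. The count resembles the partition argument of Hong and Kung \cite{HK}.

By \eqref{triangle} and Ramsey's theorem for triples, we may shrink $S$ to a set of size $s$, still as large as we wish, in which every triple $T$ is a triangle of $\Gamma(x_T)$ for some $x_T\in I$. Restrict all contact graphs to this set. By the K\H{o}v\'ari--S\'os--Tur\'an theorem, each $\Gamma(x)$ has $o(s^2)$ edges, so each point equals $x_T$ for only $o(s^3)$ triples.

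Put $h=18^3$. Scanning $I$ from left to right, we obtain $h$ disjoint closed subintervals, each containing $x_T$ for at least $\binom s3/(2h)\geq s^3/(27h)$ triples. A graph with $e$ edges has at most $e^{3/2}$ triangles. So the $h$ contact graphs have at least $h^{1/3}s^2/9=2s^2$ edges in total. Pairs that are edges in at most two of them contribute at most $s^2$. Hence at least $s^2/h$ pairs are edges in three or more, and some three of the graphs have at least $s^2/h^4$ common edges.

These common edges contain a complete bipartite graph whose sides $X,Y$ are as large as we wish. Shrink $X$ and $Y$ so that each is a clique or a stable set in each of the three graphs. By \eqref{triangle}, a contact graph has no induced $K_{3k,3k}$, so in each of the three graphs $X$ or $Y$ is a clique. One of $X,Y$ is thus a clique in two of them, as desired.

By iteration, we find closed subintervals $I_1<\dots<I_{3q}$ whose contact graphs have a common clique of size $m+3qc$. A strand with no handoff in $I_j$ has only one vertex whose interval meets $I_j$. For strands in the common clique these vertices are pairwise adjacent, so there are fewer than $c$ such strands for each $j$. Discard them all. On a remaining strand, a vertex whose interval meets $I_{3j-1}$ has its interval inside the convex hull of $I_{3j-2}\cup I_{3j}$. So the remaining strands are woven in each of these $q$ hulls.
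\end{proof}

\begin{lmm}\label{arch}
For every $m\geq2$ there is an $n$ with the following property. Suppose that a set $S$ of at least $n$ strands is woven in a closed interval $I$. Then there are $Q\in S$, a set $S'\subseteq S\setminus\{Q\}$ of size $m$, and closed subintervals $F^-<Z<F^+$ of $I$ such that:
\begin{itemize}
\item $S'\cup\{Q\}$ is woven in $F^-$ and in $F^+$;
\item $S'$ is woven in $Z$, and $Q$ has no neighbor in $S'$ in the graph $\Gamma(Z)$.
\end{itemize}
\end{lmm}

\begin{proof}
Choose $q$ large in terms of $m$, then $M$ large in terms of $q$, and then $n$. Lemma \ref{split} gives a large set $S_1\subseteq S$ woven in three intervals $F^-<[a,b]<F^+$. Restrict contact graphs to $S_1$.

Let $y\in[a,b]$ be least such that $\Gamma([a,y])$ has a clique $S_2$ of size $M$. This graph is the union of $\Gamma([a,y))$, which is $K_M$-free, and $\Gamma(y)$, which is $K_{c+1}$-free. By Ramsey's theorem its clique number is bounded in terms of $M$. Since $S_1$ is large, it also has a stable set $T$ of size $M$ disjoint from $S_2$.

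By Lemma \ref{split}, some set $S'\subseteq S_2$ of size $m$ is woven in $2q$ disjoint closed subintervals of $[a,y]$. Keep every second one, and call these $Z_1,\dots,Z_q$. Between any two of them lies the interval of a vertex of each strand of $S'$, so no vertex on $S'$ has an interval meeting two of them. We are done if some $Q\in T$ has no neighbor in $S'$ in some $\Gamma(Z_j)$.

Otherwise, color each pair $(Q,j)$ with such a neighbor. The bipartite Ramsey theorem gives one strand $P\in S'$, $3k$ strands $Q\in T$ and $3k$ indices $j$ such that $P$ and $Q$ are adjacent in $\Gamma(Z_j)$ for all these choices. Consider the subgraph induced by those vertices of $P$ and of the chosen strands $Q$ whose intervals meet $[a,y]$. It has a $K_{3k,3k}$ minor, with the parts of the strands $Q$ on one side and the parts of $P$ meeting the intervals $Z_j$ on the other. As $T$ is stable in $\Gamma([a,y])$, each clique of this subgraph meets at most two strands. It is therefore $K_4$-free by \eqref{thin}, contrary to \eqref{hyp}.
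\end{proof}

We call the path $Q\langle I\rangle$ an \emph{arch}, with \emph{feet} $F^-,F^+$ and \emph{gap} $Z$. For every $P\in S'$, the arch is adjacent to $P\langle F^-\rangle$ and $P\langle F^+\rangle$ and anticomplete to $P\langle Z\rangle$. We can apply the lemma again to $S'$ and $Z$. Doing so $k$ times gives a \emph{cable}: $k$ arches, each lying in the gap of the previous one, with the surviving strands woven in the innermost gap.

\begin{proof}[\rm\bf Proof of Theorem \ref{main}(i)]
Take a sufficiently large relay from Lemma \ref{start}. Each application of a lemma below uses only the strands that survived the previous applications.

\emph{The cables.} Build a cable in $[0,1]$ and call it cable $5$. In its innermost gap, use Lemma \ref{split} to find intervals
\[
L_1<R_1<I_1<L_2<R_2<I_2<\dots<I_4<L_5<R_5
\]
in each of which the surviving strands are woven. For $i=1,\dots,4$, build cable $i$ in $I_i$ and choose a point $z_i$ in its innermost gap. Finally, keep $k$ surviving strands, the \emph{base strands}. All $5k$ arches are pairwise anticomplete, because any two lie in disjoint intervals $I_i$ or one was built in the gap of the other. Let $E_i$ be the outermost arch of cable $i$ for $i\leq4$, and let $E_5$ be the innermost arch of cable $5$.

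\emph{The pieces.} Put $z_0=-1$ and $z_5=2$. For $1\leq i\leq5$, \emph{piece $i$} consists of the paths $P\langle(z_{i-1},z_i)\rangle$, where $P$ ranges over the base strands. Different pieces are anticomplete. Divide each path of piece $i$, at an edge, into a \emph{left half} containing $P\langle L_i\rangle$ and a \emph{right half} containing $P\langle R_i\rangle$. From now on we number pieces and cables modulo $5$.

Through its feet, each arch of cable $i$ is adjacent to every right half of piece $i$ and every left half of piece $i+1$. Its neighbors in the former come after $P\langle R_i\rangle$, its neighbors in the latter come before $P\langle L_{i+1}\rangle$, and it has no other neighbors in the pieces. For $i\leq4$ this holds because the arch lies in $I_i$. For $i=5$ it holds because the gap of the arch contains the convex hull of $L_1\cup R_5$.

\emph{Trimming.} Among the vertices of the right halves of piece $i$ with a neighbor in $E_i$, let $x_i$ be one whose interval ends earliest. Delete everything after $x_i$ in its half. Then $x_i$ is the only vertex of this trimmed half with a neighbor in $E_i$.

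The trimmed half is anticomplete to the other arches of cable $i$. Indeed, for $i\leq4$, the interval $J(x_i)$ ends no later than the left foot of $E_i$ does, while the other arches lie in the gap of $E_i$. For $i=5$, it ends no later than the right foot of $E_5$ does, so the trimmed half lies in the gaps of the other arches.

Symmetrically, among the vertices of the left halves of piece $i+1$ with a neighbor in $E_i$, let $y_i$ be one whose interval begins latest, and delete everything before $y_i$ in its half. Then replace $E_i$ by a minimal subpath containing a neighbor of $x_i$ and a neighbor of $y_i$. Each of $x_i,y_i$ now has exactly one neighbor in $E_i$. Let $H$ be the subgraph induced by what remains of the pieces and arches.

\emph{The graph $H$ is $K_{k+2}$-free.} Suppose that $K$ is a clique of size $k+2$. It meets at most one arch. By \eqref{thin}, it therefore meets an arch, say of cable $i$, and all $k$ base strands, and it meets exactly one of these $k+1$ paths twice. Its vertices on the base strands lie in a single piece, so by symmetry we may assume that they lie in the right halves of piece $i$.

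Since $K$ meets the trimmed half, the arch is $E_i$, and $x_i$ is the only vertex of $K$ in that half. Since $x_i$ has only one neighbor in $E_i$, the clique contains two consecutive vertices $u,u'$ of another base strand, with $u$ first. The intervals of $K$ have a common point, which must be the handoff from $u$ to $u'$. This point lies in $J(x_i)$, and by (R3) it is not the right endpoint of $J(x_i)$. So $J(u)$ ends before $J(x_i)$ does. As $u$ has a neighbor in $E_i$, this contradicts the choice of $x_i$.

\emph{The graph $H$ has a necklace minor.} For each $i$, take the following $2k-1$ connected sets:
\begin{itemize}
\item the union of $E_i$ and the two trimmed halves containing $x_i$ and $y_i$;
\item the other $k-1$ right halves of piece $i$, each united with a different one of the other $k-1$ arches of cable $i$;
\item the other $k-1$ left halves of piece $i+1$.
\end{itemize}
Let $X_i^-$ consist of the $k$ sets that contain a right half, and $X_i^+$ of the $k$ sets that contain a left half. The members of $X_i^-$ are pairwise adjacent because the base strands are woven in $R_i$. Those of $X_i^+$ are pairwise adjacent because the base strands are woven in $L_{i+1}$. The arches make every set of the second kind adjacent to every set of the third kind. Finally, the edges dividing the paths of piece $i+1$ match $X_i^+$ with $X_{i+1}^-$.

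By Lemma \ref{necklace}, $H$ has treewidth at least $3k-2$. This contradicts $(2_{k,3k-3})$.
\end{proof}

\section{Constructing}\label{Constructing}

Fix $k\geq2$. A \emph{row} is a finite sequence of sets in which the symmetric difference of consecutive terms has at most one element. Terms in different positions count as different objects, even if they are equal as sets. We write $U+x$ for $U\cup\{x\}$.

We define graphs $G_n$ and rows $\sigma_n$, whose terms are cliques of $G_n$ of size at most $k$. Let $G_0$ have no vertices, and let $\sigma_0=(\emptyset,\emptyset)$. Given $\sigma_{n-1}=(U_1,\dots,U_r)$, proceed as follows.
\begin{enumerate}
\item[(a)] Obtain $G_n$ from $G_{n-1}$ by adding a path $x_1\cdots x_{r-1}$, called \emph{layer $n$}, and joining each $x_j$ to all of $U_j\cup U_{j+1}$.
\item[(b)] Obtain a row $\tau_n$ by replacing each $U_j$ with its three \emph{children}
\[
U_j+x_{j-1},\qquad U_j+x_{j-1}+x_j,\qquad U_j+x_j,
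\]
where the undefined symbols $x_0$ and $x_r$ are omitted.
\item[(c)] Obtain $\sigma_n$ by replacing each term $C$ of $\tau_n$ with a row of \emph{children}. This row begins and ends with $\emptyset$, and its terms are exactly the subsets of $C$ of size at most $k$, with repetitions allowed.
\end{enumerate}
Every term is a clique, and every vertex and edge of $G_n$ lies in a term of one of the rows $\sigma_0,\tau_1,\sigma_1,\dots,\tau_n,\sigma_n$. Each of these rows begins and ends with $\emptyset$. In the first row where a vertex occurs, its occurrences are consecutive. In later rows, it occurs in a term only if it occurs in that term's parent.

\begin{lmm}\label{large}
The graph $G_n$ is $K_{k+3}$-free and has a $K_n$ minor.
\end{lmm}

\begin{proof}
One of $U_j,U_{j+1}$ contains the other, so each vertex has at most $k$ neighbors in earlier layers. A clique has at most two vertices in the last layer that it meets, so it has at most $k+2$ vertices. A vertex of layer $i$ occurs in $\sigma_j$ for all $j\geq i$, and thus has a neighbor in every later layer. Contracting the layers gives $K_n$.
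\end{proof}

Fix a $K_{k+2}$-free induced subgraph $H$ of $G_n$. The \emph{trace} of a term $p$ is $p^*=p\cap V(H)$. Call $p$ \emph{light} if $|p^*|\leq k$. Otherwise $|p^*|=k+1$, and we call $p$ \emph{heavy}. All terms of the rows $\sigma_i$ are light.

Every light term outside the last row has a light child whose trace contains its own. For a term of $\tau_i$, take a child equal to its trace. For a term $U_j$ of $\sigma_i$, take $U_j+x_{j-1}$ or $U_j+x_j$; if both were heavy, the middle child would give a $K_{k+2}$ in $H$. Fix such a child as the term's \emph{heir}. For the first and last terms of a row, choose the first and last terms of the next row.

The \emph{line} of a light term $p$ consists of $p$, its heir, the heir of that, and so on to the last row. Traces only grow along a line. Let $M(p)$ be the final trace, so that $p^*\subseteq M(p)$ and $|M(p)|\leq k$.

For light terms $p<q$ of one row, let $[p,q]$ denote the terms of that row from $p$ to $q$. Consider all terms of that row and later rows that lie on or between the lines of $p$ and $q$. Let $F(p,q)$ be the union of the complete graphs on their traces. For light $p<r<q$ we have $F(p,q)=F(p,r)\cup F(r,q)$. We need two further facts about a vertex $v$ of $H$.
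\begin{enumerate}
\item[(F1)] If $v\in F(p,q)$ and $v$ occurs in the row of $p$ and $q$, then $v$ occurs in $[p,q]$.
\item[(F2)] If $v$ lies in both $F(p,r)$ and $F(r,q)$ but not in $M(r)$, then $v$ occurs in $[p,q]$ both before and after $r$.
\end{enumerate}
For (F1), pass repeatedly from a term containing $v$ to its parent. For (F2), do the same on each side of the line of $r$. If we reached the first row in which $v$ occurs, where its occurrences are consecutive, then $v$ would lie on that line and hence in $M(r)$. So on both sides we reach the row of $r$.

A \emph{passage} of $F(p,q)$ is a tree decomposition of it with bags of size at most $3k-1$, together with a path in the tree, called the \emph{spine}. The bags on the spine must have size at most $2k-1$, the first must contain $M(p)$, and the last must contain $M(q)$.

Suppose that $r_0<\dots<r_m$ are light terms of one row and that each $F(r_{j-1},r_j)$ has a passage. We will combine these passages in two ways.
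\begin{enumerate}
\item[(G1)] Suppose that the occurrences in $[r_0,r_m]$ of each vertex of $H$ are consecutive. Then joining the spines end to end gives a passage of $F(r_0,r_m)$.
\item[(G2)] Suppose that all terms strictly between $r_0$ and $r_m$ have empty trace. Join the spines end to end and add $M(r_m)$ to every spine bag. The result is a tree decomposition of $F(r_0,r_m)$ with bags of size at most $3k-1$, one of which contains $M(r_0)\cup M(r_m)$.
\end{enumerate}
In (G1), fact (F2) shows that a vertex shared by two of the graphs $F(r_{j-1},r_j)$ lies in every $M(r_j)$ between them, as required. In (G2), the only possible exceptions are vertices of $r_0^*\cap r_m^*$. By (F1), these belong only to the first and last graphs, where they lie in spine bags, and we have added them to the entire spine. Every other vertex of $M(r_m)$ also lies in a spine bag of each graph containing it, so adding it does no harm.

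\begin{lmm}\label{passage}
If $p<q$ are light terms of one row with no light term between them, then $F(p,q)$ has a passage.
\end{lmm}

\begin{proof}
We use induction from the last row backwards. In the last row, $p$ and $q$ are consecutive, and the single bag $p^*\cup q^*$ suffices. Otherwise, let $r_0<\dots<r_m$ be the light terms of the next row from the heir of $p$ to the heir of $q$. Then $M(r_0)=M(p)$ and $M(r_m)=M(q)$, and each $F(r_{j-1},r_j)$ has a passage.

If $p,q$ belong to some $\sigma_i$, they are consecutive, and each vertex occurs consecutively among their six children. Since $F(p,q)=F(r_0,r_m)$, we are done by (G1). So assume that $p,q$ belong to some $\tau_i$. Then $r_0,\dots,r_m$ are consecutive terms. We define a set $D$ in two cases.

\emph{Case 1.} Assume that $p$ and $q$ are consecutive. By symmetry, let $p^*\subseteq q^*$. If $q^*=\emptyset$, every $r_j^*$ is empty and (G1) finishes the proof. Otherwise put $D=M(q)$.

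\emph{Case 2.} Assume that there are heavy terms between $p$ and $q$. Consecutive traces differ in at most one element, so these terms all have the same trace. Call it $D$. Both $p^*$ and $q^*$ are $k$-element subsets of $D$, and therefore $M(p)=p^*$ and $M(q)=q^*$.

In both cases $|D|\leq k+1$, and $D$ contains $M(q)$ and every $r_j^*$. Also, $F(p,q)$ is the union of $F(r_0,r_m)$ and the complete graph on $D$. Let $s_0<\dots<s_l=r_m$ be those $r_j$ with nonempty trace. Form a path of bags
\[
B_0=D\cup M(s_0),\qquad B_i=D\cup M(s_{i-1})\cup M(s_i)\quad(1\leq i\leq l).
\]
Each $M(s_i)$ meets $D$, so
\[
|B_i|\leq(k+1)+2(k-1)=3k-1.
\]
Moreover, $|B_0|\leq2k-1$. In Case 1 this holds because $|D|\leq k$. In Case 2 we have $s_0=r_0$ and $B_0=D$, and $k+1\leq2k-1$.

For $i\geq1$, take the decomposition of $F(s_{i-1},s_i)$ given by (G2), and join its bag containing $M(s_{i-1})\cup M(s_i)$ to $B_i$. If $s_0\neq r_0$, take the passage of $F(r_0,s_0)$ given by (G1), and join its last spine bag to $B_0$.

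The resulting bags cover $F(p,q)$. We check that those containing a given vertex $v$ form a subtree. If $v\notin D$, then $v$ does not occur in $[r_0,r_m]$. By (F2), if it belongs to two of the attached graphs, it belongs to every $M(s_i)$ between them, which suffices. If $v\in D$, then $v$ lies in every $B_i$, so it is enough that each attached graph containing $v$ has $v$ in its bag of attachment. This follows from (F1) if $v$ occurs in the row of the $r_j$. If it does not, then $v\in M(q)=M(s_l)$, and it follows from (F2).

As the spine, take that of $F(r_0,s_0)$ followed by $B_0$, or $B_0$ alone if $s_0=r_0$. Its first bag contains $M(p)$, and its last bag contains $D\supseteq M(q)$.
\end{proof}

\begin{proof}[\rm\bf Proof of Theorem \ref{main}(ii)]
Let $p,q$ be the two terms of $\sigma_0$. Their lines consist of the first and last terms of all rows, so $F(p,q)=H$. By Lemma \ref{passage}, $H$ has treewidth at most $3k-2$. Thus $G_n$ satisfies $(2_{k,3k-2})$. By Lemma \ref{large}, it is $K_{k+3}$-free and has treewidth at least $n-1$.
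\end{proof}

\begin{proof}[\rm\bf Proof of Corollary \ref{hajebi}]
Put $k=r-2$, so that $3r-8=3k-2$. Suppose that $w\leq3k-2$. By Theorem \ref{main}(i), a graph of sufficiently large treewidth contains $K_{w+1}$ or a $K_r$-free induced subgraph of treewidth at least $w$. Deleting a vertex lowers treewidth by at most one, so we can make the treewidth exactly $w$.

Now suppose that $w\geq3k-1$. Then $w+1\geq k+3$, so the graphs of Theorem \ref{main}(ii) contain neither $K_{w+1}$ nor a $K_r$-free induced subgraph of treewidth $w$.
\end{proof}

\end{document}
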